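\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title{Fisher information in joint measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barndorff-Nielsen and Gill (2000) asked for a description of the sets $\cI_m$ of Fisher information matrices obtainable by measuring $m$ copies of a quantum system jointly. They stated that $\cI_m/m$ grows with $m$.

We determine how these sets can depend on $m$ when the dimension and the number of parameters are unrestricted. There are just two laws: $\cI_l+\cI_m\subset\cI_{l+m}$, and $\cI_m/m^2$ decreases. Every finite sequence of compact, convex, downward closed sets obeying them is realized by a finite-dimensional model of full rank, to any accuracy and up to repetition of the parameters. For attainable Cram\'er-Rao bounds the realization is exact whenever the corresponding inequalities are strict. We give a similar characterization for non-identical systems.

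It follows that the information per copy need not grow. It grows from $l$ to $m$ copies in all models if and only if $l$ divides $m$, and the sharp lower bound on the factor by which it can change is $2\sqrt2-2$. A separate construction shows that growth already fails with two parameters.
\end{abstract}

\section{Introduction}

Barndorff-Nielsen and Gill (2000) showed that, for a scalar parameter, the quantum information bound of Braunstein and Caves (1994) can be reached asymptotically by measuring particles one at a time. For a vector parameter they found that the answer depends on the measurement resources. They ended by asking for a description of the sets $\cI_m/m$, $m=1,2,\dots$, where $\cI_m$ collects the Fisher information matrices of joint measurements on $m$ particles. Among the basic properties of these sets they listed convexity and growth with $m$.

Much has since been learned about the two ends of the sequence. Gill and Massar (2000) found $\cI_1$ for spin-half, and Yamagata (2026) found it for models spanned by anticommuting observables. As $m\to\infty$ one reaches the bound of Holevo (1982); see Hayashi and Matsumoto (2008) and Yamagata, Fujiwara and Gill (2013). For pure states this bound is attained with one copy (Matsumoto 2002). Conlon et al.\ (2022) and Li (2026) study when it can be attained with finitely many. Aziz, Smerzi and Wang (2026) determine the rate of approach for asymptotically compatible models of full rank.

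In between there are upper bounds (Zhu and Hayashi 2018; Chen, Chen and Yuan 2022) and methods of computation for a given model (Zhang and Hayashi 2026). For the tomography of a nearly maximally mixed state of large dimension, the information grows like $m^{3/2}$ (Chen, Li and Liu 2024; Keskin et al.\ 2026). These results do not say which kinds of dependence on $m$ are possible in general.

The present paper answers that question. We identify two elementary relations between the sets $\cI_m$, and prove that every finite sequence satisfying them occurs, in the sense of Theorem~\ref{main} below. Growth of $\cI_m/m$ is not a consequence of these relations, and it is false. For instance, the best precisions obtainable from one, two and three copies can be in proportions arbitrarily close to $1:4:5$.

In Section 2 we derive the two relations and state the converse, which is proved in Section 3. In Section 4 we characterize the sequences of attainable Cram\'er-Rao bounds, find the sharp substitute for growth, and treat systems which are not identical. These constructions use many parameters. In Section 5 we show, by a different mechanism, that growth fails for some models with just two.

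\section{Attainable information and the number of copies}

Consider a smooth model $\rho(\theta)$ on a finite-dimensional Hilbert space, with $\theta$ in a neighbourhood of $0\in\R^p$. All derivatives and expectations are taken at $\theta=0$. A measurement $M=(M_x)$ on $m$ copies, with finitely many outcomes, has probabilities $p(x;\theta)=\tr\rho(\theta)^{\otimes m}M_x$. Its score vector, defined for outcomes of positive probability, and its Fisher information matrix are
\[
s(x)=\nabla\log p(x;\theta),\qquad i(M)=\E\,ss^{\mathsf T}.
\]
Let $\cI_m$ be the closure of the set of real symmetric matrices $F$ such that $0\le F\le i(M)$ for some such $M$. Measurements with infinitely many outcomes add nothing, since their information is a limit of that of finite coarsenings.

Call a nonempty set of positive semi-definite matrices a \emph{corner} if it is compact and convex and contains, along with $C$, every $C'$ with $0\le C'\le C$. Each $\cI_m$ is a corner. It is bounded by $m$ times the quantum information matrix, and it is convex because one may choose a measurement at random and record the choice. Call a sequence of corners $(\cC_m)$ \emph{admissible} if, for all indices in its range,
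\begin{align}
\cC_l+\cC_m&\subset\cC_{l+m},\label{super}\\
\cC_m/m^2&\subset\cC_l/l^2\qquad(l\le m).\label{quad}
\end{align}

The sequence $(\cI_m)$ is always admissible. Relation \eqref{super} is the familiar consequence of measuring two groups separately. For \eqref{quad}, use the product rule to write the score as $s=s_1+\dots+s_m$, where $s_j$ comes from differentiating the $j$th tensor factor. Given $T\subset\{1,\dots,m\}$, put unknown copies in the positions in $T$, fill the other positions with the known state $\rho(0)$, and apply $M$. This is a measurement on $|T|$ copies. Its outcome distribution at $\theta=0$ is unchanged, and its score is $s_T=\sum_{j\in T}s_j$. Hence
\begin{equation}\label{subset}
\E\,s_Ts_T^{\mathsf T}\in\cI_{|T|}.
\end{equation}
Now $s/m$ is the average of $s_T/l$ over all $T$ of size $l$. The map $s\mapsto ss^{\mathsf T}$ is convex in the matrix order, so \eqref{quad} follows.

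In a converse we must be free to increase the number of parameters, since for $p=1$ one always has $\cI_m=m\cI_1$. Suppose that $p=kN$, so that $\theta\in\R^k\otimes\R^N$ consists of $N$ groups of $k$ parameters. Write $\overline F$ for the average of the $N$ diagonal $k\times k$ blocks of $F$. The map $F\mapsto\overline F$ is linear and preserves order. Therefore the corners generated by $\{\overline F:F\in\cI_m\}$ again form an admissible sequence. Our main result says that these sequences are dense among all admissible ones, and that the information can be made the same for all $N$ groups.

\begin{theorem}\label{main}
Let $\cC_1,\dots,\cC_R$ be an admissible sequence of corners of $k\times k$ matrices, and let $0<\epsilon<1$. There are an integer $N$ and a finite-dimensional model of full rank, with $kN$ parameters, such that for every $m\le R$
\begin{align}
C\in\cC_m&\ \Longrightarrow\ (1-\epsilon)\,C\otimes\one_N\in\cI_m,\label{lower}\\
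F\in\cI_m&\ \Longrightarrow\ \overline F\in(1+\epsilon)\,\cC_m.\label{upper}
\end{align}
\end{theorem}

If $\cC_1$ contains a nonsingular matrix, \eqref{lower} shows that the model is locally identified.

The models used in the proof have the form
\begin{equation}\label{linear}
\rho(\theta)=(\one+\theta\cdot X)/d,
\end{equation}
where $X$ is a vector of traceless self-adjoint operators and $d$ is the dimension. Write $\tau$ for the trace normalized so that $\tau(\one)=1$. Consider a joint measurement on several such systems, with vectors $X_1,\dots,X_m$. An outcome $x$ has probability $\tau(M_x)$ and score
\begin{equation}\label{score}
s(x)=\sum_{j=1}^m\tr\,\sigma_{x,j}X_j,
\end{equation}
where $\sigma_{x,j}$ is the $j$th marginal of the state $M_x/\tr M_x$.

\section{Realizability of admissible sequences}

The idea can be seen from the proportions $1:4:5$. Give each particle a random classical label, and assign to each pair of labels a task. A particle working on a task contributes a unit vector to the sum \eqref{score}. Two particles working on their common task can align their vectors, and so produce information $4$. Vectors belonging to different tasks are orthogonal. If a particle can work on only one task, then three particles with distinct labels can do no better than $4+1$.

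The following proposition provides quantum systems which behave in this way. Suppose given labels $z=1,\dots,n$ and a finite set of \emph{tasks} $f$. Each task has a nonempty \emph{team} $S_f\subset\{1,\dots,n\}$ of size at most $R$, and each label belongs to some team. For $z\in S_f$ let $a_{z,f}\in\R^h$ be an arbitrary vector, and put $a_f=\sum_{z\in S_f}a_{z,f}$.

\begin{proposition}
For every $0<\delta<1$ there are an integer $J$ and models $\rho_z(\theta)=(\one+\theta\cdot X_z)/d$, with common parameter $\theta\in\R^h\otimes\R^J$, having the following properties.
\begin{enumerate}
\item[(i)] For every label $z$ and every state $\sigma$,
\[
\tr\sigma X_z\in(1+\delta)\operatorname{conv}\{a_{z,f}\otimes y:\ S_f\ni z,\ y\in\R^J,\ |y|\le1\}.
\]
\item[(ii)] For every task $f$ there is a measurement $M$ on $\bigotimes_{z\in S_f}\rho_z(\theta)$ with
\[
i(M)\ge(1-\delta)\,a_fa_f^{\mathsf T}\otimes\one_J/J.
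\]
\end{enumerate}
The integers $J,d$ do not depend on the vectors $a_{z,f}$, and the $X_z$ depend on them linearly.
\end{proposition}

\begin{proof}
There are two ingredients. Let $K$ be the number of tasks, and choose a prime $q$ with $K^2q^{-1/2}\le\delta$. The first ingredient is a family of mutually unbiased orthonormal bases of $\mathbb C^q$, one for each task:
\[
|\langle f,x|g,x'\rangle|=q^{-1/2}\qquad(f\ne g;\ x,x'\in\mathbb Z_q).
\]
In prime dimension $q$ there exist $q+1$ such bases (Wootters and Fields 1989). Write $\Pi_{f,x}=|f,x\rangle\langle f,x|$. These bases will make the tasks exclude one another, in the spirit of the locking effect of DiVincenzo et al.\ (2004).

The second ingredient is a family of anticommuting self-adjoint unitaries $\gamma_{f,\beta}$. Here
\[
\beta=(\mathbf x,b)\in\mathbb Z_q^R\times\{1,\dots,L\},
\]
where $L$ is a large even integer, so $\beta$ takes $J=q^RL$ values. We use the irreducible representation, of dimension $2^{KJ/2}$. The generators are traceless, and a real linear combination of them has norm equal to the Euclidean norm of its coefficients. Since their number is even they generate the full matrix algebra, and every signed permutation of them is implemented by a unitary.

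Order each team. If $z$ is the $j$th member of $S_f$, define
\[
Y_{z,f,(\mathbf x,b)}=\Pi_{f,x_j}\otimes\gamma_{f,(\mathbf x,b)}.
\]
With $e_\beta$ the standard basis of $\R^J$, put
\[
X_z=\sum_{f:\,S_f\ni z}\ \sum_\beta\,(a_{z,f}\otimes e_\beta)\,Y_{z,f,\beta}.
\]

To prove (i), fix $z$. For each task containing $z$ take a unit vector $c_f\in\R^J$, and set
\[
A_f=\sum_\beta c_{f,\beta}Y_{z,f,\beta}=\sum_{x\in\mathbb Z_q}\Pi_{f,x}\otimes\Gamma_{f,x}.
\]
Each $\Gamma_{f,x}$ is a real combination of generators, and $\sum_x\|\Gamma_{f,x}\|^2=1$. In particular $\|A_f\|\le1$. For $f\ne g$, write $A_fA_g$ as a block matrix, using basis $f$ for the rows and basis $g$ for the columns. Its $(x,x')$ block has norm at most $q^{-1/2}\|\Gamma_{f,x}\|\,\|\Gamma_{g,x'}\|$. Summing the squares of these norms gives
\[
\|A_fA_g\|\le q^{-1/2}.
\]
Let $A=\sum_fA_f$ and $T=\sum_fA_f^2$. Then
\[
A^2\le T+\delta\one,\qquad T^2\le\sum_fA_f^4+\delta\one\le T+\delta\one.
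\]
The second inequality gives $\|T\|\le1+\delta$, and the first then gives $\|A\|\le1+\delta$. Now $\tr\sigma X_z=\sum_fa_{z,f}\otimes y_f$, where $y_f$ has components $\tr\sigma Y_{z,f,\beta}$. Choosing $c_f$ in the direction of $y_f$ we obtain
\[
\sum_f|y_f|=\tr\sigma A\le1+\delta,
\]
which proves (i).

To prove (ii), fix $f$ and let $t=|S_f|$. Measure basis $f$ on the first factor of each of the $t$ systems, obtaining $x_1,\dots,x_t$. Complete these to $\mathbf x\in\mathbb Z_q^R$ by independent uniform choices. Given $\mathbf x$, abbreviate $\gamma_{f,(\mathbf x,b)}$ to $\gamma_b$. On the $t$ second factors define the nonnegative operators
\[
E_{b,\pm}=\frac1{2L}(\one\pm\gamma_b)^{\otimes t},\qquad G=\sum_{b,\pm}E_{b,\pm}.
\]
Expanding the tensor powers, $L(G-\one)$ is a sum of $L(2^{t-1}-1)$ operators, one for each $b$ and each nonempty even set of factors. They are orthonormal with respect to $\tau$. Hence
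\begin{equation}\label{G}
\tau\bigl((G-\one)^2\bigr)\le2^{t-1}/L.
\end{equation}
Thus the $E_{b,\pm}$ nearly form a measurement. We correct them by a variant of the square-root construction (Hausladen and Wootters 1994). Put
\[
D=(\one-G)(\one+G)^{-1},\qquad M_{b,\pm}=(\one+D)E_{b,\pm}(\one+D).
\]
The $M_{b,\pm}$ sum to $4G(\one+G)^{-2}=\one-D^2$. Together with $D^2$ they form a measurement, which we apply. Define a statistic $c\in\R^J$ to be $\pm e_{(\mathbf x,b)}$ on the outcome $(b,\pm)$, and $0$ on the remaining outcome.

We compute the required moments by symmetry. A superscript $(j)$ indicates action on the $j$th system. Change the sign of a single generator, on all $t$ systems at once. This leaves $G$ unchanged, and it leaves $M_{b,+}-M_{b,-}$ unchanged unless the generator is $\gamma_b$. Therefore
\[
\tau\bigl(\gamma_{g,\beta}^{(j)}(M_{b,+}-M_{b,-})\bigr)=0\qquad\text{unless }\gamma_{g,\beta}=\gamma_b.
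\]
Permuting generators and permuting systems shows that the remaining traces have a common value $\kappa/L$, independent of $\mathbf x,b,j$. It also shows that $\tau(M_{b,+}+M_{b,-})\le1/L$. Each $\mathbf x$ has probability $q^{-R}$, and on that outcome the projector in $Y_{z,f,(\mathbf x,b)}$ takes the value $1$. By \eqref{score}, therefore,
\begin{equation}\label{moments}
\E\,sc^{\mathsf T}=\kappa\,a_f\otimes\one_J/J,\qquad \E\,cc^{\mathsf T}\le\one_J/J.
\end{equation}

To estimate $\kappa$, write
\[
\kappa=\sum_{b,\pm}\tau(\pm\gamma_b^{(1)}M_{b,\pm})
=1-\tau(D^2)-\sum_{b,\pm}\tau\bigl((\one\mp\gamma_b^{(1)})M_{b,\pm}\bigr).
\]
The operator $\one\mp\gamma_b^{(1)}$ annihilates $E_{b,\pm}$ on both sides. In the last sum we may therefore replace $M_{b,\pm}$ by $DE_{b,\pm}D$, and the sum is at most $2\tau(DGD)$. Since $D^2\le(G-\one)^2$ and $DGD\le\frac14(G-\one)^2$, inequality \eqref{G} gives $\kappa\ge1-2^R/L$. Choose $L$ so large that $\kappa^2\ge1-\delta$ for every task.

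Finally put $w=\kappa\,a_f\otimes c$ and expand $\E(s-w)(s-w)^{\mathsf T}\ge0$. By \eqref{moments} the result is $i(M)\ge\kappa^2a_fa_f^{\mathsf T}\otimes\one_J/J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $0<\delta<1$ with $(1-\delta)^4\ge1-\epsilon$ and $(1+\delta)^4\le1+\epsilon$.

We first replace each $\cC_m$ by a finite set. Let $C_*\in\cC_m$ have maximal rank. By convexity its range contains the range of every member of $\cC_m$. By compactness there is then a finite set $\cD_m\subset\cC_m$, containing $C_*$, such that every $C\in\cC_m$ satisfies $C\le C'+\delta C_*$ for some $C'\in\cD_m$. Thus $(1-\delta)C$ is dominated by a convex combination of members of $\cD_m$. When $k=1$ we take for $\cD_m$ just the largest element of $\cC_m$.

Take $n\ge R^3/\delta$ labels and a large integer $B$. The tasks are the triples $f=(S,C,\ell)$ with
\[
S\subset\{1,\dots,n\},\quad 1\le|S|\le R,\qquad C\in\cD_{|S|},\qquad 1\le\ell\le B^3.
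\]
We write $S_f=S$ and $C_f=C$. To each task we attach a $k\times B$ matrix $U_f$ in such a way that
\begin{align}
\|U_fU_g^{\mathsf T}-\delta_{fg}\one_k\|&\le\delta/R&&\text{for all }f,g,\label{U1}\\
B^{-3}\sum_\ell\vc(U_{S,C,\ell})\vc(U_{S,C,\ell})^{\mathsf T}&\ge(1-\delta)\one_{kB}/B&&\text{for all }S,C.\label{U2}
\end{align}
Here $\delta_{fg}$ is the Kronecker symbol, and $\vc$ identifies $k\times B$ matrices with $\R^k\otimes\R^B$.

Such matrices exist. Choose all their entries independently, equal to $\pm B^{-1/2}$ with equal probabilities. Each entry of the matrix in \eqref{U1} is zero or an average of $B$ independent signs, and it suffices that it be at most $\delta/(kR)$ in modulus. Multiply the left side of \eqref{U2} by $B$ and subtract the identity. Each entry is then zero or an average of $B^3$ independent signs, and it suffices that it be at most $\delta/(kB)$ in modulus. By Hoeffding's inequality each requirement fails with probability at most $2\exp(-B\delta^2/(2k^2R^2))$. The number of requirements is polynomial in $B$, so for large $B$ they can all be met.

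Apply the Proposition with
\[
a_{z,f}=\vc(C_f^{1/2}U_f)/|S_f|,
\]
and let $\rho(\theta)=n^{-1}\bigoplus_z\rho_z(\theta)$. This model is of the form \eqref{linear}, with $kN$ parameters, where $N=BJ$. Each copy carries a uniformly distributed label, which can be read without disturbing it.

For the lower bound, let $C\in\cD_m$. Read the labels of the $m$ copies. With probability at least $1-R^2/n\ge1-\delta$ they are distinct and form a set $S$. In that case choose $\ell$ uniformly and apply the measurement in (ii) for the task $(S,C,\ell)$. For this task $a_f=(C^{1/2}\otimes\one_B)\vc(U_f)$. By \eqref{U2} the total information is at least $(1-\delta)^3C\otimes\one_N/N$. By convexity,
\begin{equation}\label{lower2}
(1-\delta)^4\,C\otimes\one_N/N\in\cI_m\qquad\text{for all }C\in\cC_m.
\end{equation}

For the upper bound, consider any measurement on $m$ copies. We may suppose that its outcome includes the labels $z_1,\dots,z_m$. Indeed only the diagonal blocks of its elements matter, and separating those blocks cannot decrease the information. Regard the score as a $k\times N$ matrix $s$, so that $N\,\overline{i(M)}=\E\,ss^{\mathsf T}$.

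Fix an outcome. By \eqref{score}, property (i) and convexity, $ss^{\mathsf T}$ is dominated by $(1+\delta)^2$ times a convex combination of matrices $ww^{\mathsf T}$, where
\[
w=\sum_{j=1}^m|S_{f_j}|^{-1}\,C_{f_j}^{1/2}U_{f_j}\otimes y_j^{\mathsf T},\qquad z_j\in S_{f_j},\quad|y_j|\le1.
\]
For one such $w$, let $m_f$ be the number of $j$ with $f_j=f$, and let $\bar y_f$ be the average of the corresponding $y_j$. At most $R$ tasks occur. For $v\in\R^k$ put $v_f=(m_f/|S_f|)\,C_f^{1/2}v$. By \eqref{U1},
\[
v^{\mathsf T}ww^{\mathsf T}v=\sum_{f,g}(\bar y_f\cdot\bar y_g)\,v_f^{\mathsf T}U_fU_g^{\mathsf T}v_g
\le\sum_f|v_f|^2+\frac\delta R\Bigl(\sum_f|v_f|\Bigr)^2\le(1+\delta)\sum_f|v_f|^2.
\]
That is,
\begin{equation}\label{key}
ww^{\mathsf T}\le(1+\delta)\sum_f\frac{m_f^2}{|S_f|^2}\,C_f.
\end{equation}

Here the two laws enter. If the labels are distinct then $m_f\le|S_f|$. By \eqref{quad} the term for $f$ lies in $\cC_{m_f}$, and by \eqref{super} the sum lies in $\cC_m$. If the labels are not distinct we still have $C_f/|S_f|^2\in\cC_1$ and $m_f^2\le Rm_f$, so the sum lies in $R\,\cC_m$. This second case has probability at most $R^2/n\le\delta/R$. Taking expectations,
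\begin{equation}\label{upper2}
N\,\overline{i(M)}\in(1+\delta)^4\,\cC_m.
\end{equation}
Multiplying $X$ by $\sqrt N$ turns \eqref{lower2} and \eqref{upper2} into \eqref{lower} and \eqref{upper}.
\end{proof}

\section{Cram\'er-Rao bounds and non-identical systems}

The best total variance of a locally unbiased estimator based on $m$ copies is $\inf\tr F^{-1}$, taken over nonsingular $F\in\cI_m$. This is the attainable Cram\'er-Rao bound. We call its reciprocal $u_m$ the \emph{precision} of $m$ copies. A positive definite weight matrix can be absorbed in a linear change of parameters. For these numbers the realization can be made exact.

\begin{theorem}\label{CR}
In every model,
\begin{equation}\label{scalar}
u_{l+m}\ge u_l+u_m,\qquad u_m/m^2\le u_l/l^2\quad(l<m).
\end{equation}
Conversely, every positive vector $(u_1,\dots,u_R)$ satisfying these inequalities strictly is exactly the vector of precisions of a finite-dimensional model of full rank. Every positive vector satisfying \eqref{scalar} is a limit of such vectors.
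\end{theorem}

\begin{proof}
Let $u(F)=1/\tr F^{-1}$, with $u(F)=0$ for singular $F\ge0$. This function is continuous. By the Cauchy-Schwarz inequality,
\[
u(F)=\min\{\tr A^{\mathsf T}FA:\ \tr A=1\}.
\]
It is therefore homogeneous, increasing and superadditive. So \eqref{scalar} follows from \eqref{super} and \eqref{quad}.

Let $t^0$ be a positive vector satisfying the strict inequalities. Choose a closed cube about $t^0$, of half-width $\eta>0$, consisting of such vectors. Choose $\epsilon$ so that $\epsilon t_m\le\eta$ throughout the cube. For $t$ in the cube, apply the construction of Section 3 with $k=1$ and $\cC_m=[0,t_m]$. From \eqref{lower}, \eqref{upper} and $\tr F^{-1}\ge N^2/\tr F$ we get $|Nu_m-t_m|\le\epsilon t_m$. After multiplying $X$ once more by $\sqrt N$, the precisions $u_m(t)$ satisfy $|u_m(t)-t_m|\le\eta$.

The teams, the matrices $U_f$ and all dimensions can be kept the same throughout the cube. Then $X$ depends continuously on $t$. By \eqref{score}, $i(M)$ is continuous in $X$, uniformly in $M$. Hence each $u_m(t)$ is continuous. The map with components $t_m^0+t_m-u_m(t)$ takes the cube into itself, and by Brouwer's theorem it has a fixed point. At that point $u_m(t)=t^0_m$ for all $m$.

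For the last assertion, add a small positive multiple of $(m^{3/2})_{m\le R}$.
\end{proof}

For example, up to any given $R$, the precision per copy can be any positive, strictly increasing sequence $g_m$ for which $g_m/m$ strictly decreases. This includes every power $m^\alpha$ with $0<\alpha<1$. It also includes sequences which stay almost constant for as long as one likes and then rise again.

We can now say exactly how much of the growth property is true. Let $l\le m$, and write $m=al+b$ with $0\le b<l$. Relations \eqref{super} and \eqref{quad} give $\cI_m\supset(a+b^2/l^2)\,\cI_l$. Thus in every model
\begin{equation}\label{growth}
\frac{\cI_m}m\ \supset\ \frac{al^2+b^2}{lm}\cdot\frac{\cI_l}l.
\end{equation}
\emph{For every $l\le m$ the factor in \eqref{growth} is the best possible.}

To see this, fix $l$ and put $t_m=al^2+b^2$ for all $m=al+b\ge1$. This is the largest sum of squares of the parts in a partition of $m$ into parts of size at most $l$. It is therefore superadditive. Since $t_{m+1}-t_m=2b+1$, the second condition in \eqref{scalar} amounts to $(2b+1)m^2\le(2m+1)t_m$. For $a=0$ this is an equality. For $a\ge1$ it follows from $t_m-bm=al(l-b)\ge m/2$. By Theorem~\ref{CR} there are models whose precisions are arbitrarily close to the $t_m$ over any finite range. The ratio of $t_m/m$ to $t_l/l$ is the factor in \eqref{growth}, which proves the claim.

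The factor equals $1$ if and only if $l$ divides $m$. For $l=2$, $m=3$ it is $5/6$. In general, with $x=b/l$, it is
\[
\frac{a+x^2}{a+x}\ \ge\ \frac{1+x^2}{1+x}\ \ge\ 2\sqrt2-2=0.828\ldots,
\]
and this value is approached as $m/l\to\sqrt2$.

Consider next $n$ different systems $\rho_1(\theta),\dots,\rho_n(\theta)$ with a common parameter. For $S\subset\{1,\dots,n\}$ let $\phi(S)$ be the supremum of $\tr i(M)$ over joint measurements on the systems in $S$. For classical observations $\phi$ is additive. For quantum systems there is the following description.

\begin{theorem}
A nonnegative set function with $\phi(\emptyset)=0$ is a limit of functions arising in this way if and only if
\begin{align}
\phi(S\cup T)&\ge\phi(S)+\phi(T)&&\text{for disjoint }S,T,\label{set1}\\
\sqrt{\phi(S)}&\le\sum_T\alpha_T\sqrt{\phi(T)}&&\text{whenever }\alpha_T\ge0\text{ and }\sum_T\alpha_T1_T=1_S.\label{set2}
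\end{align}
\end{theorem}

\begin{proof}
Separate measurements give \eqref{set1}. The argument for \eqref{subset} gives $\E|s_T|^2\le\phi(T)$. Since $s=\sum_T\alpha_Ts_T$, Minkowski's inequality gives \eqref{set2}.

For the converse we use the usual dual form of fractional subadditivity (see Feige 2009). By \eqref{set2} and linear programming duality, for each nonempty $S$ there are numbers $b_z^S$, $z\in S$, such that
\[
\sum_{z\in T}b_z^S\le\sqrt{\phi(T)}\qquad(T\subset S),
\]
with equality for $T=S$. They are nonnegative, because $b_z^S\ge\sqrt{\phi(S)}-\sqrt{\phi(S\setminus\{z\})}$.

Apply the Proposition with one task for each nonempty $S$, and with $a_{z,S}=b_z^Se_S$, where the vectors $e_S$ are orthonormal. By (ii), some measurement on $S$ has $\tr i(M)\ge(1-\delta)\phi(S)$. For an arbitrary measurement on $S$, property (i) and convexity bound $|s|^2$ by $(1+\delta)^2$ times the maximum of
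\[
\sum_f\Bigl(\sum_{z\in T_f}b_z^f\Bigr)^2
\]
over partitions of $S$ into sets $T_f\subset S_f$. This sum is at most $\sum_f\phi(T_f)\le\phi(S)$. Let $\delta\to0$.
\end{proof}

\section{Failure of growth with two parameters}

One might suspect that the failure of growth requires very many parameters. In fact the smallest possible number is enough.

\begin{theorem}\label{two}
For every $R$ there is a finite-dimensional model of full rank, with two parameters, such that
\[
\max_{F\in\cI_{m+1}}\frac{\tr F}{m+1}\ <\ \max_{F\in\cI_m}\frac{\tr F}{m}\qquad\text{for every even }m\le R.
\]
\end{theorem}

Each particle will carry an oscillator which is either in its ordinary orientation or phase conjugated. Opposite orientations cancel each other's commutators, as in Gisin and Popescu (1999) and Cerf and Iblisdir (2001). For very mixed oscillators this makes $m$ and $m+1$ copies equally good per copy when $m$ is even. We then break the tie with an occasional spin.

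\begin{proof}
We start by expressing the information through a sum of squared errors. Let $\rho$ be a state of finite rank. Let $X_1,X_2$ be symmetric operators of mean zero, defined on an invariant domain containing its support. Then
\[
\rho(\theta)=\rho^{1/2}(\one+\theta_1X_1+\theta_2X_2)\rho^{1/2}
\]
is a model of full rank on that support. For $m$ copies put $\varrho=\rho^{\otimes m}$ and $\Lambda_a=\sum_jX_a^{(j)}$. The derivatives of the joint state are $\varrho^{1/2}\Lambda_a\varrho^{1/2}$. For a measurement $M$ and a statistic $c\in\R^2$ consider
\begin{equation}\label{loss}
\sum_{a=1}^2\int\tr\bigl[(\Lambda_a-c_a(x))^2\,\varrho^{1/2}M(dx)\varrho^{1/2}\bigr].
\end{equation}
This equals $mV-2\E\,c\cdot s+\E|c|^2$, where $V=\tr\rho(X_1^2+X_2^2)$. It is smallest for $c=s$. If $\Delta_m$ denotes its infimum over $M$ and $c$, then
\[
\max_{F\in\cI_m}\tr F=mV-\Delta_m.
\]
We must arrange that $\Delta_{m+1}/(m+1)>\Delta_m/m$.

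A particle consists of four independent parts. There is a classical sign $e=\pm1$, with equal probabilities, and a classical mark $u\in\{0,1\}$, equal to $1$ with probability $\delta$. There is a maximally mixed spin-half. Finally there is an oscillator with $[Q,P]=i$, in the state $\rho_\nu$ given in the number basis by
\[
\rho_\nu^{1/2}\propto\sum_{j=0}^{\nu-1}(\nu-j)\,|j\rangle\langle j|.
\]
The nonzero matrix elements of $Q$ and $P$ join levels $j-1$ and $j$, and have modulus $\sqrt{j/2}$. In the Hilbert-Schmidt norm, therefore,
\begin{equation}\label{hot}
\|[Q,\rho_\nu^{1/2}]\|_2^2=\|[P,\rho_\nu^{1/2}]\|_2^2=\frac3{2\nu+1}.
\end{equation}
We take
\[
X_1=Q+u\alpha\sigma_z,\qquad X_2=eP+u\beta\sigma_x,\qquad\beta=\alpha\exp(-\alpha^2/2),
\]
acting on Schwartz vectors. We shall first choose $\alpha$ large, then $\delta$ small, and last $\nu$ large.

All these operators are block diagonal in the signs and marks. Hence $\Delta_m=\E\Delta$, where $\Delta$ is the infimum of \eqref{loss} given their values. Fix those values, let $\varrho$ now be the conditional state, and put
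\[
r=\sum_je_j,\qquad w=\sum_ju_j,\qquad \mathbf Q=\sum_jQ_j,\qquad\mathbf P=\sum_je_jP_j.
\]
Then $[\mathbf Q,\mathbf P]=ir$. Write $H=\Lambda_1^2+\Lambda_2^2$. We may suppose $r\ge0$, by changing the sign of $\Lambda_2$ and conjugating the spins by $\sigma_z$. When $r>0$, a linear canonical change of variables separates the pair $\mathbf Q,\mathbf P$ from the other oscillator variables.

We need four estimates, valid for any number of copies once $\alpha$ is large enough:
\begin{align}
\Delta&\ge|r|&&\text{always},\label{A}\\
\Delta&\ge1+\tfrac9{10}\beta^2&&\text{if }w=1,\ |r|=1,\label{B}\\
\limsup_{\nu\to\infty}\Delta&\le|r|+w\beta^2&&\text{always},\label{C}\\
\limsup_{\nu\to\infty}\Delta&\le|r|&&\text{if }w=1,\ |r|\ge2.\label{D}
\end{align}

Estimate \eqref{A} is the uncertainty relation. For every $c$,
\[
(\Lambda_1-c_1)^2+(\Lambda_2-c_2)^2\ge-i[\Lambda_1,\Lambda_2]=r+2\alpha\beta\sum_ju_j\sigma_y^{(j)}.
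\]
The right side has mean $r$ in the state $\varrho=\int\varrho^{1/2}M(dx)\varrho^{1/2}$.

For \eqref{B}, the shifts $c_a$ can be removed by a displacement. So it suffices to prove $H\ge1+\frac9{10}\beta^2$, for one oscillator and one spin. Conjugation by the unitary $\exp(i\alpha\sigma_z\mathbf P)$ takes $H$ to
\[
1+\beta^2+2(\mathbf N+\beta\,\mathbf P\Sigma),\qquad
\mathbf N=\tfrac12(\mathbf Q^2+\mathbf P^2-1),\quad\Sigma=\sigma_x\exp(2i\alpha\sigma_z\mathbf P).
\]
Here $\Sigma$ is a self-adjoint unitary commuting with $\mathbf P$. Let $g$ be the oscillator ground state. Decompose a unit vector as $\psi=\psi_0+\psi_1$, with $\psi_0$ in $g\otimes\mathbb C^2$ and $\psi_1$ orthogonal to this subspace. Put $h^2=\langle\psi_1,\mathbf N\psi_1\rangle$, so that $\|\psi_1\|\le h$ and $\|\mathbf P\psi_1\|^2\le3h^2$. Then
\begin{align*}
|\langle\psi_1,\mathbf P\Sigma\psi_1\rangle|&\le\sqrt3\,h^2,\\
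|\langle\psi_0,\mathbf P\Sigma\psi_0\rangle|&\le|\langle g,\mathbf P\exp(2i\alpha\mathbf P)g\rangle|=\alpha\exp(-\alpha^2)=\beta\exp(-\alpha^2/2),\\
|\langle\psi_1,\mathbf P\Sigma\psi_0\rangle|&\le h\,\eta_\alpha,\qquad
\eta_\alpha=\max_\pm\|\mathbf N^{-1/2}\mathbf P\exp(\pm2i\alpha\mathbf P)g\|,
\end{align*}
where $\mathbf N^{-1/2}$ is taken to vanish on $g$. This operator is compact. The vectors $\mathbf P\exp(\pm2i\alpha\mathbf P)g$ tend weakly to zero as $\alpha\to\infty$, by the Riemann-Lebesgue lemma. Hence $\eta_\alpha\to0$. Once $\sqrt3\beta\le\frac12$ we have
\[
\langle\psi,(\mathbf N+\beta\mathbf P\Sigma)\psi\rangle
\ge\tfrac12h^2-2\beta\eta_\alpha h-\beta^2\exp(-\alpha^2/2)
\ge-\beta^2\bigl(2\eta_\alpha^2+\exp(-\alpha^2/2)\bigr).
\]
This proves \eqref{B} for large $\alpha$. We fix such an $\alpha$.

The upper bounds come from covariant measurements. Let $W(\zeta)$, $\zeta\in\R^{2m}$, be the displacement operators of the $m$ oscillators. Their orthogonality relations (Holevo 1982) state that, for a trace class operator $T$ on the oscillators and spins,
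\begin{equation}\label{weyl}
(2\pi)^{-m}\int W(\zeta)\,T\,W(\zeta)^*\,d\zeta=\one\otimes\tr_{\rm osc}T.
\end{equation}
Let $\omega$ be a state whose spin marginal is maximally mixed and which is a finite mixture of Schwartz vectors. By \eqref{weyl},
\[
M(d\zeta)=2^m(2\pi)^{-m}\,W(\zeta)\,\omega\,W(\zeta)^*\,d\zeta
\]
is a measurement. Define $c_a(\zeta)$ by $(\Lambda_a-c_a(\zeta))W(\zeta)=W(\zeta)\Lambda_a$. Then
\[
(\Lambda_a-c_a)\varrho^{1/2}W\omega^{1/2}=\varrho^{1/2}W\Lambda_a\omega^{1/2}+[\Lambda_a,\varrho^{1/2}]\,W\omega^{1/2}.
\]
Integrate squared Hilbert-Schmidt norms against $2^m(2\pi)^{-m}d\zeta$. The left side gives the $a$th term of \eqref{loss}. By \eqref{weyl}, the two terms on the right give $\tr\omega\Lambda_a^2$ and $\|[\Lambda_a,\varrho^{1/2}]\|_2^2$ respectively. The latter tends to zero by \eqref{hot}. The triangle inequality now shows that
\begin{equation}\label{seed}
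\limsup_{\nu\to\infty}\Delta\le\tr\omega H.
\end{equation}

For \eqref{C}, take a Gaussian oscillator state in which $\mathbf Q^2+\mathbf P^2$ has mean arbitrarily close to $r$. For $r>0$ the ground state will do. For $r=0$ the two variables commute and can both be squeezed. Choose a joint eigenvector of the $\sigma_z^{(j)}$ uniformly at random, and displace $\mathbf Q$ so as to cancel $\alpha\sum_ju_j\sigma_z^{(j)}$, leaving $\mathbf P$ unchanged. The resulting mixture $\omega$ has $\tr\omega H$ arbitrarily close to $r+w\beta^2$.

For \eqref{D}, consider the marked spin and let
\[
A=\Lambda_1+i\Lambda_2=\mathbf Q+i\mathbf P+\alpha\sigma_z+i\beta\sigma_x,\qquad H=A^*A+r+2\alpha\beta\sigma_y.
\]
The matrix $\alpha\sigma_z+i\beta\sigma_x$ has eigenvalues $\pm\lambda$, where $\lambda=(\alpha^2-\beta^2)^{1/2}$. Its unit eigenvectors $v_\pm$ are proportional to $(\alpha+\lambda,\,i\beta)$ and $(-i\beta,\,\alpha+\lambda)$, so $|\langle v_+,v_-\rangle|=\beta/\alpha$. Let $g_\pm$ be the unit vectors with wave functions proportional to $\exp(-(\mathbf Q\pm\lambda)^2/(2r))$. Then $A$ annihilates both vectors $\xi_\pm=g_\pm\otimes v_\pm$. Since $r\ge2$,
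\begin{equation}\label{overlap}
\langle g_+,g_-\rangle=\exp(-\lambda^2/r)\ge\exp(-\alpha^2/2)=\beta/\alpha.
\end{equation}

Let $\Gamma$ be the Gram matrix of $v_+,v_-$, so that $\sum_{s,t}(\Gamma^{-1})_{st}|v_s\rangle\langle v_t|=\one$. Obtain a matrix $\Omega$ from $\frac12\Gamma^{-1}$ by dividing its off-diagonal entries by $\langle g_+,g_-\rangle$. The ratio of off-diagonal to diagonal entries in $\Gamma^{-1}$ has modulus $\beta/\alpha$, so \eqref{overlap} gives $\Omega\ge0$. Therefore
\[
\omega=\sum_{s,t}\Omega_{st}|\xi_s\rangle\langle\xi_t|
\]
is a state with spin marginal $\frac12\one$, and $A\omega=0$. Complete it with maximally mixed unmarked spins and a pure Gaussian state of the other oscillator variables. Then $\tr\omega H=r$, and \eqref{seed} gives \eqref{D}.

It remains to put the four estimates together. Write $r_m$ for the sum of $m$ random signs. Let $m$ be even and put $\pi_m=\Pr(r_m=0)>0$. The mean of $m+1$ signs is the average of the $m+1$ means obtained by omitting one sign. Since $r_{m+1}$ is odd, none of these has sign opposite to that of $r_{m+1}$. This gives the tie
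\[
\frac{\E|r_{m+1}|}{m+1}=\frac{\E|r_m|}m.
\]
On the other hand
\[
\Pr(|r_{m+1}|=1)=\frac{2(m+1)}{m+2}\,\pi_m\ge\tfrac32\pi_m.
\]
From \eqref{A} and \eqref{B}, for every $\nu$,
\[
\frac{\Delta_{m+1}}{m+1}\ge\frac{\E|r_m|}m+\tfrac{27}{20}\,\beta^2\delta(1-\delta)^m\pi_m.
\]
From \eqref{C} and \eqref{D}, using $\E(w;\,w\ge2)\le\E\,w(w-1)\le m^2\delta^2$,
\[
\limsup_{\nu\to\infty}\frac{\Delta_m}m\le\frac{\E|r_m|}m+\beta^2\delta\,(\pi_m+m\delta).
\]
For small $\delta$ the first bound is strictly larger than the second, for all even $m\le R$. Taking $\nu$ large completes the proof.
\end{proof}

The failure is also visible in a mean square error. For $\nu\ge2$ the two derivatives of the model are linearly independent, so $\cI_m$ contains nonsingular matrices. By convexity we can choose a nonsingular $F\in\cI_m/m$ whose trace exceeds that of every $F'\in\cI_{m+1}/(m+1)$. For nonsingular $F'$ the Cauchy-Schwarz inequality gives
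\[
\tr F^2F'^{-1}\ge(\tr F)^2/\tr F'>\tr F^2F^{-1}.
\]
With weight matrix $F^2$, the attainable Cram\'er-Rao bound per particle is thus strictly worse for groups of $m+1$ than for groups of $m$.

In summary, superadditivity and the quadratic bound are the only general constraints on how attainable information depends on the number of particles measured together, in the sense of Theorems~\ref{main} and~\ref{CR}. An experimenter who is free to form smaller groups can of course always do so. When particles arrive in batches of a fixed size, with no quantum memory between batches, a larger batch can be worth less per particle, even with two parameters. Our examples need Hilbert spaces of large dimension. They do not decide whether $\cI_m/m$ grows for spin-half models, the setting in which Barndorff-Nielsen and Gill raised their question.

\section*{References}

\begin{description}
\item Aziz T, Smerzi A and Wang D 2026 Collective measurement size in multiparameter quantum sensing \texttt{arXiv:2612.43993}
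\item Barndorff-Nielsen O E and Gill R D 2000 Fisher information in quantum statistics \emph{J. Phys. A} \textbf{33} 4481
\item Braunstein S L and Caves C M 1994 Statistical distance and the geometry of quantum states \emph{Phys. Rev. Lett.} \textbf{72} 3439
\item Cerf N J and Iblisdir S 2001 Phase conjugation of continuous quantum variables \emph{Phys. Rev. A} \textbf{64} 032307
\item Chen H, Chen Y and Yuan H 2022 Information geometry under hierarchical quantum measurement \emph{Phys. Rev. Lett.} \textbf{128} 250502
\item Chen S, Li J and Liu A 2024 An optimal tradeoff between entanglement and copy complexity for state tomography \texttt{arXiv:2402.16353}
\item Conlon L O, Suzuki J, Lam P K and Assad S M 2022 The gap persistence theorem for quantum multiparameter estimation \texttt{arXiv:2208.07386}
\item DiVincenzo D P, Horodecki M, Leung D W, Smolin J A and Terhal B M 2004 Locking classical correlations in quantum states \emph{Phys. Rev. Lett.} \textbf{92} 067902
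\item Feige U 2009 On maximizing welfare when utility functions are subadditive \emph{SIAM J. Comput.} \textbf{39} 122
\item Gill R D and Massar S 2000 State estimation for large ensembles \emph{Phys. Rev. A} \textbf{61} 042312
\item Gisin N and Popescu S 1999 Spin flips and quantum information for antiparallel spins \emph{Phys. Rev. Lett.} \textbf{83} 432
\item Hausladen P and Wootters W K 1994 A `pretty good' measurement for distinguishing quantum states \emph{J. Mod. Opt.} \textbf{41} 2385
\item Hayashi M and Matsumoto K 2008 Asymptotic performance of optimal state estimation in qubit system \emph{J. Math. Phys.} \textbf{49} 102101
\item Holevo A S 1982 \emph{Probabilistic and Statistical Aspects of Quantum Theory} (Amsterdam: North-Holland)
\item Keskin U, Luo J, Majid M and Radzihovsky M 2026 Tight lower bounds for state tomography with limited entanglement \texttt{arXiv:2609.05718}
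\item Li C 2026 Closing a single-copy gap to the Holevo bound with two-copy measurements \texttt{arXiv:2609.36874}
\item Matsumoto K 2002 A new approach to the Cram\'er-Rao-type bound of the pure-state model \emph{J. Phys. A} \textbf{35} 3111
\item Wootters W K and Fields B D 1989 Optimal state-determination by mutually unbiased measurements \emph{Ann. Phys.} \textbf{191} 363
\item Yamagata K 2026 An attainable Gill-Massar-type bound for spin-factor models \texttt{arXiv:2609.23020}
\item Yamagata K, Fujiwara A and Gill R D 2013 Quantum local asymptotic normality based on a new quantum likelihood ratio \emph{Ann. Statist.} \textbf{41} 2197
\item Zhang J and Hayashi M 2026 Schur-Weyl reduction of finite-copy precision bounds for multiparameter quantum estimation \texttt{arXiv:2610.38299}
\item Zhu H and Hayashi M 2018 Universally Fisher-symmetric informationally complete measurements \emph{Phys. Rev. Lett.} \textbf{120} 030404
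\end{description}

\end{document}
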